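# On Prediction of Individual Sequences with Finite-State Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of an arbitrary binary sequence of length $n$ when the predictor must compete with all machines having $S$ states. For deterministic machines the minimax regret is asymptotically $\sqrt{(n/2)S\ln S}$. For machines with random transitions it passes through three regimes as $n$ grows, with exact orders $n^{3/4}(S\ln S)^{1/4}$, $S\sqrt{n\ln n}$ and, eventually, $S^{3/2}\sqrt{n\ln\ln n}$. For hidden Markov experts it stays linear until $n$ is about $S^4$, and has order $S^2\sqrt{n\ln n}$ afterwards. Thus, in contrast with Markov experts, the regret is not determined by the number of parameters. The main tool for the lower bounds is a method by which the environment controls a machine through the predicted bits themselves, without giving the predictor any advantage.

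*Key words and phrases:* Universal prediction, absolute loss, finite-state machines, probabilistic automata, hidden Markov models, branching programs.

## 1 Introduction

A binary sequence, about which nothing is assumed, is revealed one bit at a time, and a predictor guesses each bit before seeing it. We ask how many more mistakes it must make than the best machine with $S$ states, chosen in hindsight.

We write bits as $\pm1$. An *expert* $f$ is a sequence of functions $f_t:\{-1,1\}^{t-1}\to[-1,1]$. At time $t$ it guesses $+1$ with probability $(1+f_t(y^{t-1}))/2$. Its expected number of mistakes on $y\in\{-1,1\}^n$, or absolute loss, is $(n-G_f(y))/2$, where
$$G_f(y)=\sum_{t=1}^n f_t(y^{t-1})\,y_t$$
is its *gain*. A predictor $p$ is an object of the same kind. The *minimax regret* of a class $\mathcal F$ is
$$V_n(\mathcal F)=\frac12\min_p\max_y\Big(\sup_{f\in\mathcal F}G_f(y)-G_p(y)\Big).$$
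We consider three classes, each increasing with $S$.

1. A *probabilistic machine* consists of an initial distribution $\pi$ on $S$ states, stochastic matrices $M_+,M_-$, and outputs $v\in[-1,1]^S$. It predicts $f_t=\pi M_{y_1}\cdots M_{y_{t-1}}v$. These experts form the class $\mathcal P_S$.
2. The machine is *deterministic* if all entries of $\pi,M_+,M_-$ are $0$ or $1$. These experts form $\mathcal D_S$.
3. A *hidden Markov model* is a distribution $Q(y^t)=\pi A_{y_1}\cdots A_{y_t}\mathbf 1$, where $A_\pm$ are nonnegative $S\times S$ matrices whose sum is stochastic. Its expert predicts the conditional mean of the next bit under $Q$, or $0$ after a history of probability zero. These experts form $\mathcal H_S$.

Cover [6] solved the case of one state. Feder, Merhav and Gutman [8] introduced the comparison with finite-state machines and obtained vanishing regret per round by approximating them with Markov experts. Cifuentes et al. [5] recently showed that probabilistic and quantum automata do not improve on the limiting error rate of deterministic ones.

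Cesa-Bianchi and Lugosi [4] studied the exact order of $V_n(\mathcal F)$ for a given class. They showed that Markov experts with $d=2^k$ parameters have regret of order $\sqrt{dn}$ for large $n$. Later work on history-dependent experts includes general upper bounds [9] and sharp asymptotics for finitely many Markov experts [7]. For our classes, counting gives $V_n(\mathcal D_S)=O(\sqrt{nS\ln S})$, and a parameter grid gives $V_n(\mathcal P_S)=O(S\sqrt{n\ln n})$. We know of no earlier matching bounds for any of the three.

We prove that
$$V_n(\mathcal D_S)\sim\sqrt{(n/2)\,S\ln S}\qquad\text{as } S\to\infty,\quad \frac{n}{S\ln S}\to\infty,$$
and that, for every $\varepsilon\in(0,1)$,
$$V_n(\mathcal P_S)\asymp\begin{cases}n^{3/4}(S\ln S)^{1/4}, & S^{1+\varepsilon}\le n\le S^{3-\varepsilon},\\ S\sqrt{n\ln n}, & S^{3+\varepsilon}\le n\le e^S,\\ S^{3/2}\sqrt{n\ln(2+S^{-1}\ln n)}, & n\ge e^S,\end{cases}$$
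$$V_n(\mathcal H_S)\asymp\begin{cases}n, & n\le S^{4-\varepsilon},\\ S^2\sqrt{n\ln n}, & n\ge S^{4+\varepsilon}.\end{cases}$$
Here $\asymp$ means equality up to factors depending only on $\varepsilon$, for all $S\ge S_0(\varepsilon)$. The letters $c,C$ denote positive universal constants. In the omitted windows our bounds agree up to logarithmic factors.

Both $\mathcal P_S$ and $\mathcal H_S$ have about $2S^2$ parameters. Nevertheless, on $n$ bits one can compete with probabilistic machines of almost $n$ states, but only with hidden Markov models of about $n^{1/4}$ states. Moreover, for a fixed large $S$, neither class has regret $O(\sqrt n)$.

The last display also separates individual sequences from random ones. If the data are generated by an unknown hidden Markov model, the standard $O(S^2\ln n)$ redundancy bound and Pinsker's inequality give an expected excess loss of $O(S\sqrt{n\ln n})$ (see [14] for this argument). Individual sequences cost a further factor of order $S$.

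Section 2 collects the general tools and introduces the steering argument. Section 3 treats deterministic machines. Sections 4 and 5 treat probabilistic machines on short and long sequences, and Section 6 treats hidden Markov experts.

## 2 General bounds and steering

We use three known inequalities:
$$V_n(\mathcal F)\le\sqrt{(n/2)\ln|\mathcal F|},\tag{1}$$
$$V_n(\mathcal F)\ge\tfrac12\,\mathbf E\sup_{f\in\mathcal F}G_f(Y),\qquad Y\text{ uniform on }\{-1,1\}^n,\tag{2}$$
$$V_n(\mathcal F)\le C\sqrt n\int_0^2\sqrt{\ln N_\infty(\mathcal F,u)}\,du.\tag{3}$$
Here $N_\infty$ is the covering number for the metric $\rho(f,g)=\max_{t\le n,\,y}|f_t(y^{t-1})-g_t(y^{t-1})|$.

The first two are Theorems 1 and 10 of [4]. The third is Theorem 7 of [4] without its restriction on the range of the experts (compare [16]). To verify it, note that by the minimax theorem some law of $Y$ satisfies
$$2V_n(\mathcal F)=\mathbf E\Big[\sup_fG_f(Y)-\sum_t|\mu_t|\Big]\le\mathbf E\sup_f\sum_tf_t(Y^{t-1})(Y_t-\mu_t),$$
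where $\mu_t=\mathbf E[Y_t\mid Y^{t-1}]$. By the Hoeffding–Azuma inequality, the last process has subgaussian increments for $\sqrt n\rho$. Dudley's bound [12, Chapter 11] then gives (3).

The regret depends on $\mathcal F$ only through the function $\sup_fG_f$. The gain of a machine is linear in $\pi$ and in $v$. Hence, in upper bounds for $\mathcal D_S$ and $\mathcal P_S$, we may assume that the machine starts in state 1 and has outputs $\pm1$. Also, $1/2\le V_n\le n/2$ for all three classes, by (2) for constant experts and by the predictor $p=0$.

For lower bounds, the environment would like to drive the machines into states where they disagree. The obstacle is that any pattern it writes for this purpose may be guessed by the predictor. We first pretend that the machines have a separate input.

A *device* has a finite set of states, an initial state, outputs $v(s)\in[-1,1]$, and a nonnegative matrix $M_a$ for each letter $a$ of a nine-letter alphabet. The *weights* of the states after a word are the entries of the corresponding matrix product in the row of the initial state. If the matrices are stochastic, the mean of $v$ under these weights is the *response* to the word. A letter fixes every state not mentioned in its description.

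**Definition 1** *A* reading scheme *of depth $K$ and cost $T$ assigns to each $e\in\{-1,1\}^K$ words $u_1,\dots,u_K$ of total length at most $T$, where $u_k$ depends only on $e_1,\dots,e_{k-1}$.*

*A stochastic device* stores *$e$ if, for every $k$, its response to $u_1\cdots u_k$, multiplied by $e_k$, is at least $1/4$.*

*An arbitrary device with outputs $\pm1$* stores $e$ with error $\kappa$ *if, after every $u_1\cdots u_k$, the total weight of the states with output $e_k$ is positive and at least $1/\kappa$ times that of the other states.*

This is sequential shattering [16], with a charge for the length of the queries. The majority blocks in the next proof are due to Ben-David, Pál and Shalev-Shwartz [1]. The additional ingredient is the transmission of the queries.

**Lemma 2 (Steering)** *Fix a scheme of depth $K$ and cost $T$, and let $n\ge100(T+K)$. If every $e$ is stored by a stochastic device with at most $S/10$ states, then*
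$$V_n(\mathcal P_S)\ge\sqrt{nK}/200.$$
*If the devices are deterministic, the same bound holds for $\mathcal D_S$. It holds for $\mathcal H_S$ if every $e$ is stored with error $4^{-n}/3$ by a device with at most $S/10$ states.*

**Proof.** Divide time into frames of ten rounds: one round for each letter, followed by a *scoring round*. Turn a stochastic device into a machine that also remembers its position in the frame. In the round of letter $a$, the machine predicts $+1$, and it applies $M_a$ if and only if the bit is $-1$. In a scoring round it predicts $v(s)$ and leaves $s$ unchanged.

To transmit $a$, the environment tosses a fair coin in the round of $a$, frame after frame, until $-1$ appears. In all other letter rounds it emits $+1$. We call these rounds *forced*.

Let $N=\lfloor n/10\rfloor$ and let $m$ be the largest odd integer not exceeding $N/(2K)$. Then $m\ge N/(6K)$. For $k=1,\dots,K$, the environment transmits $u_k$. It then puts fair coins $\xi_{k,1},\dots,\xi_{k,m}$ in the scoring rounds of the next $m$ frames, and defines $e_k$ as their majority. All remaining scoring rounds contain independent fair coins.

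Transmission takes at most $2T$ frames in expectation, and $4T+Km\le N$. Thus all the $\xi_{k,i}$ appear by time $n$ with probability at least $1/2$.

Given the past, every bit is either forced or fair. So the expected gain of any predictor is at most the expected number of forced rounds.

Now consider the machine storing $e$. It gains $1$ in every forced round. Every coin other than the $\xi_{k,i}$ is independent of $e$ and the past, and contributes zero in expectation. When $\xi_{k,i}$ appears, the prediction satisfies $e_kf_t\ge1/4$, and the conditional mean of $e_k\xi_{k,i}$ given $e$ and the past is nonnegative. Finally, the time at which $\xi_{k,i}$ appears depends only on $e$ and the transmission coins, while Khinchine's inequality gives
$$\mathbf E[e_k\xi_{k,i}\mid e]=\frac1m\,\mathbf E\Big|\sum_{j=1}^m\xi_{k,j}\Big|\ge\frac1{\sqrt{2m}}.$$
Therefore
$$2V_n\ge\frac14\cdot\frac{Km}2\cdot\frac1{\sqrt{2m}}\ge\frac14\sqrt{\frac{KN}{48}}.$$
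Since $N\ge n/11$, the first two statements follow.

For the last statement, build a hidden Markov model with the same frames. Take $\eta>0$ so small that all row sums of all $\eta M_a$ are at most $1/2$. In the round of $a$, the model emits $-1$ and moves from $s$ to $s'$ with probability $\eta M_a(s,s')$. Otherwise it emits $+1$ and stays at $s$. In a scoring round it emits a bit of mean $v(s)/2$ and stays at $s$.

Along the environment's sequence, the probability of a hidden path equals its device weight, times a common power of $\eta$, times a factor in $[4^{-n},1]$. When $\xi_{k,i}$ appears, the states with output $e_k$ therefore have posterior probability at least $3/4$, and again $e_kf_t\ge1/4$. The gain in each forced round tends to $1$ as $\eta\to0$, so the same calculation applies. □

All our devices are built around a *table*. Its states are the words $z\in\{0,1\}^r$ and an idle state $\circ$. It uses five letters:

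- $\mathsf R$ rotates $z$ one place to the left.
- $\mathsf X$ complements the first bit of $z$.
- $\mathsf E$ sends $\circ$ to $0^r$.
- $\mathsf O$ sends every $z$ with first bit $1$ to $\circ$.
- $\mathsf J$ sends $z$ to $z'$ with probability $M(z,z')$.

Only the matrix $M$ depends on the information stored.

For $i\in\{0,1\}^r$ and a binary word $j$ of length at most $r$, define the *probe* $(i,j)$ as follows. Apply $\mathsf E$, turn $0^r$ into $i$ using $\mathsf R$ and $\mathsf X$, and apply $\mathsf J$. Then make $r$ rotations. Whenever one of the last $|j|$ positions is in front, apply $\mathsf O$ if the corresponding bit of $j$ is $0$, and $\mathsf{XOX}$ if it is $1$.

A probe has $O(r)$ letters. From $\circ$, it leads to each $z$ ending in $j$ with probability $M(i,z)$, and otherwise back to $\circ$.

**Lemma 3** *Let $1\le h\le r$ and $D=2^{r-h}$. There is a scheme of depth $2^rDh$ and cost $O(r2^rD^2)$ for which every $e$ is stored by a stochastic device with $2^{r+1}+1$ states. For $h=r$ the devices are deterministic.*

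**Proof.** Regard $e$ as a collection of words $w_{ij}\in\{0,1\}^h$, with $i\in\{0,1\}^r$ and $j\in\{0,1\}^{r-h}$. Let $M(i,\cdot)$ be uniform on the $D$ words $(w_{ij},j)$.

Add a second copy of $\{0,1\}^r$, called the store, and three letters. One moves a table word into the store, one rotates a stored word, and one sends stored words to $\circ$. A stored word outputs its first bit, written as a sign. All other outputs are $0$.

Starting from $\circ$, repeat $D$ times the probe $(i,j)$ followed by the move into the store. With probability at least $1-(1-1/D)^D\ge1/2$ the device now holds $(w_{ij},j)$, and otherwise it is at $\circ$. Read the $h$ bits by rotation, return to $\circ$, and proceed to the next pair. □

## 3 Deterministic machines

For deterministic machines, counting gives the right answer, including the leading constant. The lower bound uses a decision tree whose leaves point to stored words, a layout familiar from the study of the VC dimension of automata (see Ishigami and Tani [11]).

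**Theorem 4** *For all $n\ge1$ and $S\ge200$,*
$$c\min\{n,\sqrt{nS\ln S}\}\le V_n(\mathcal D_S)\le C\min\{n,\sqrt{nS\ln S}\}.$$
*If $S\to\infty$ and $n/(S\ln S)\to\infty$, then $V_n(\mathcal D_S)\sim\sqrt{(n/2)S\ln S}$.*

**Proof.** Suppose that $S'\le S$ states are reachable, and number them in breadth-first order. Mark the $S'-1$ transitions that discover new states. Their targets are then determined, and each of the other $S'+1$ transitions has at most $S$ possible targets. Thus there are at most $8^SS^{S+2}$ experts with outputs $\pm1$, and (1) gives both upper bounds.

For the first lower bound, take the largest $r$ with $100\cdot2^r\le S$ and $Cr2^r\le n$, and apply Lemmas 2 and 3 with $h=r$. If no $r\ge1$ qualifies, then $n$ is bounded and $V_n\ge1/2$ suffices.

For the asymptotic bound we use (2). Fix $\eta\in(0,1/4)$ and a power of two $B\ge2$. Let $H_1,\dots,H_B\in\{-1,1\}^B$ be orthogonal. Choose $r$ with $\eta S/2<2^r\le\eta S$, and set
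$$m=\lfloor(1-\eta)S2^{-r}\rfloor,\qquad g=\lfloor(1-\eta)\ln S/\ln B\rfloor.$$

The machine visits $m$ binary trees of depth $r$ in cyclic order. It descends a tree according to the observed bits, predicting $0$. Each of the $2^r$ exits carries a word $w\in\{1,\dots,B\}^g$. After taking this exit, the machine predicts the $gB$ entries of $H_{w_1},\dots,H_{w_g}$ and then enters the next tree. During this phase it remembers only the tree, the word and its position. For large $S$, the number of states is at most
$$m2^r+mB^ggB\le(1-\eta)S+O(S^{1-\eta}\ln S)\le S.$$

We choose the words to maximize the gain in the complete cycles. The remaining rounds then contribute zero in expectation. The number of uses of each exit is binomial, with mean
$$\mu\sim\frac n{m2^r(r+gB)}\to\infty.$$

Condition on the bits used for descending. If an exit is used $N$ times, the $B$ choices for one symbol of its word give gains that are uncorrelated sums of $BN$ signs. By the multivariate central limit theorem and boundedness of the normalized second moments, their expected maximum is asymptotic to $\gamma_B\sqrt{BN}$. Here $\gamma_B$ is the expected maximum of $B$ independent standard normal variables.

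These expected maxima are nonnegative, $N/\mu\to1$ in probability, and all symbols can be optimized separately. Hence
$$2V_n(\mathcal D_S)\ge(1-o(1))\,m2^rg\,\gamma_B\sqrt{B\mu}=(1-o(1))\,\gamma_B\sqrt{n\,m2^rg\,\frac{gB}{r+gB}}.$$
We have $m2^r\ge(1-2\eta)S$ and $r/(gB)\to\log_2B/((1-\eta)B)$. Since $\gamma_B^2\sim2\ln B$, letting $B\to\infty$ and $\eta\to0$ finishes the proof. □

## 4 Probabilistic machines on short sequences

Lemma 3 shows that random transitions can hold about $D$ times as much information as deterministic ones, but each item takes $D$ attempts to retrieve. We now show that this tradeoff is optimal. From here on we put $r=\lfloor\log_2(S/100)\rfloor$.

**Theorem 5** *For all $n\ge S\ge2$,*
$$V_n(\mathcal P_S)\le Cn^{3/4}S^{1/4}\sqrt{\ln S}.\tag{4}$$
*For $S^{1+\varepsilon}\le n\le S^{3-\varepsilon}$,*
$$V_n(\mathcal P_S)\asymp n^{3/4}(S\ln S)^{1/4}.$$

We represent a Markov chain by lists of successors drawn in advance, as in [15]. Since the gain is an expectation of a sum, the same lists can be reused in every block of time.

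**Proof.** *Lower bound.* In Lemma 3, take the largest power of two $D$ such that $Cr2^rD^2\le n$, where $C\ge200$ is large enough for Lemma 2. Then $1\le D\le S^{1-\varepsilon/2}$ and $h\ge\varepsilon r/4$ for large $S$. The depth is at least $c\varepsilon\sqrt{nS\ln S}$, and Lemma 2 gives the bound.

*Reusing the transitions.* Divide time into blocks of length $k$, the last possibly shorter. A *list expert* is specified by outputs $v\in\{-1,1\}^S$, a starting state for each block, and a list of at most $k$ states for every pair $(i,a)$ of a state and a bit.

At the start of a block, the expert enters the specified state and rewinds all lists. In state $i$ it predicts $v(i)$. On seeing $a$, it moves to the next unread entry of list $(i,a)$, and stays put if there is none.

Fix $y$ and a machine $f$. Draw each starting state from the law of the machine's state at that time on input $y$. Independently, fill each list $(i,a)$ with $k$ independent draws from $M_a(i,\cdot)$. Within any one block, the resulting trajectory has the same law as that of $f$. The expected gain of this random list expert is therefore $G_f(y)$.

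Thus some list expert with full lists gains at least $G_f(y)$. There are at most $2^SS^{\lceil n/k\rceil+2Sk}$ of them. Taking $k=\lceil\sqrt{n/S}\rceil$ in (1) proves (4).

*Compressing the lists.* Now let $n\ge S^{1+\varepsilon}$ and $k=\lceil\sqrt{(n\ln S)/S}\rceil$. The idea is that a long list is needed only if its entries lead back quickly, and few states can do so. Define the stochastic matrix
$$W=\frac12\sum_{l\ge0}4^{-l}(M_++M_-)^l.$$

Fix a block and a state $i$. Let $t_1<t_2<\cdots$ be the times in the block at which the trajectory is at $i$, and let $j_q$ be its state at time $t_q+1$. Put
$$Z_R=\prod_{q=1}^R\frac{4^{-(t_{q+1}-t_q)}}{W(j_q,i)}$$
if there are at least $R+1$ visits, and $Z_R=0$ otherwise.

Given the trajectory up to time $t_q+1$, the probability that $t_{q+1}-t_q=l+1$ is at most $(M_++M_-)^l(j_q,i)$. Hence the denominators that occur are almost surely positive, and each factor has conditional mean at most $1/2$. So $\mathbf E\sum_{R\ge1}Z_R\le1$. By Markov's inequality, except with probability $4^{-k}$,
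$$\prod_{q=1}^RW(j_q,i)\ge16^{-k}\quad\text{whenever there are at least $R+1$ visits.}\tag{5}$$

Thus (5) holds for all blocks and states, except with probability $nS4^{-k}$. For large $S$ this is at most $1/(2n)$. Gains lie in $[-n,n]$, so some realization satisfies (5) everywhere and gains at least $G_f(y)-1$.

In this realization, delete all list entries that are never read on $y$. Each remaining list is read to its end in some block, and every entry but the last is followed by another visit in that block. Since $W\le1$, the entries $j$ of list $(i,a)$ other than the last satisfy
$$\prod_jW(j,i)\ge16^{-k}.\tag{6}$$

It remains to count the list experts that satisfy (6) for some stochastic $W$. Put $\Delta=\lceil S^{\varepsilon/4}\rceil$ and $A=4/\varepsilon$, and define
$$\widehat W(j,i)=\frac2\Delta\lfloor\Delta W(j,i)\rfloor+\frac1S.$$
Considering separately $W(j,i)\ge1/\Delta$ and $W(j,i)<1/\Delta$ shows that $\widehat W(j,i)\ge W(j,i)^A$. Each row of $\lfloor\Delta W\rfloor$ has sum at most $\Delta$, so there are at most $(S+1)^{S\Delta}$ possible matrices $\widehat W$. The column sums $c_i$ of $\widehat W$ satisfy $c_i\ge1$ and $\sum_ic_i\le3S$, whence $\prod_ic_i\le3^S$.

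The products $\prod_j\widehat W(j,i)$, summed over all sequences of length $R$, total $c_i^R$. At most $16^{Ak}c_i^R$ of them can be as large as $16^{-Ak}$. Given $\widehat W$, there are therefore at most $2Sk\,16^{Ak}c_i^k$ choices for list $(i,a)$.

The logarithm of the number of experts is consequently at most
$$S\ln2+\lceil n/k\rceil\ln S+S\Delta\ln(S+1)+2S\big(\ln(2Sk)+Ak\ln16+k\ln3\big).$$
Since $k\ge S^{\varepsilon/2}$, this is $O(\varepsilon^{-1}\sqrt{nS\ln S})$ for large $S$. The class just counted depends on neither $y$ nor $f$, and (1) completes the proof. □

## 5 Probabilistic machines on long sequences

Once there is time to inspect every transition probability, the regret depends on how many of its digits can be read. This number turns out to be of order
$$B(n,S)=\min\Big\{\ln n,\ S\ln\Big(2+\frac{\ln n}S\Big)\Big\}.$$
Up to constants, the first term is the smaller for $n\le e^S$ and the second for $n\ge e^S$.

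**Theorem 6** *For all $n\ge S\ge2$, $V_n(\mathcal P_S)\le CS\sqrt{nB(n,S)}$. For $n\ge S^{3+\varepsilon}$,*
$$V_n(\mathcal P_S)\asymp S\sqrt{nB(n,S)}.$$

Both bounds are connected with the *coin problem*, which asks how small a bias can be detected with limited memory. A *branching program* of width $S$ and length $n$ starts at a fixed $s_1\in\{1,\dots,S\}$. It reads signs $x_1,\dots,x_n$, updates $s_{t+1}=\phi_t(s_t,x_t)$ for $t<n$, and returns a value $g(x)\in[-1,1]$ determined by $(s_n,x_n)$. For uniform $x$, put $I(g)=\sum_t\mathbf E[x_tg(x)]$.

The next proof combines the collision argument of Brody and Verbin [3] with Steinberger's interleaved restrictions [17], which give polylogarithmic bounds for fixed width. We add a recursion on the failed restrictions to obtain the dependence on $S$ that we need. For polynomially small biases, see also [2].

**Lemma 7** *Every branching program of width $S$ and length at most $n$ satisfies*
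$$I(g)\le I^*:=\min\Big\{\sqrt n,\ \Big(8+\frac{2\log_2n}S\Big)^{2S}\Big\}.$$

**Proof.** The first bound is the Cauchy–Schwarz inequality. For the second, fix an integer $\ell\ge4$ and put $\alpha=\log_2(2\ell)/(\ell-1)\le1$. We show by induction on $S+n$ that
$$I(g)\le(2\ell)^Sn^\alpha.\tag{7}$$
The choice $\ell=4+\lfloor S^{-1}\log_2n\rfloor$ then gives the lemma. The cases $n=0$ and $S=1$ are immediate.

Order the states at each time by the mean value returned when starting from them, breaking ties arbitrarily. Exchange $\phi_t(i,+1)$ and $\phi_t(i,-1)$ where necessary so that the former is never lower. This preserves the transition probabilities under uniform input, and does not decrease $I(g)$.

If both maps $\phi_t(\cdot,\pm1)$ are now bijections, they coincide, as one sees by summing ranks. Call $t<n$ *idle* if the two maps coincide. Idle times contribute nothing. At every other time $t<n$, at least one value of $x_t$ gives a nonsurjective map.

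List the nonidle times, including $n$, and divide them into $\ell$ classes according to their position modulo $\ell$. Consider one class, and fix all variables outside it at random. Call a member *good* if it is the first, or if a nonsurjective map has been fixed since the preceding member. At a good time at most $S-1$ states are possible, whatever the values of the unfixed variables. The number $b$ of other members satisfies $b<n$ and $\mathbf Eb\le n2^{-(\ell-1)}$.

The contribution of the good members is an average of values of $I$ for programs of width $S-1$, obtained by also fixing the other members. Similarly, the contribution of the other members is an average for programs of width $S$ and length $b$. By induction and Jensen's inequality, the class contributes at most
$$(2\ell)^{S-1}n^\alpha+(2\ell)^S\big(n2^{-(\ell-1)}\big)^\alpha=2(2\ell)^{S-1}n^\alpha.$$
Summing over the $\ell$ classes proves (7). □

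**Proof of the upper bound in Theorem 6.** Consider a Markov chain $s_1,\dots,s_t$ on $S$ states, possibly inhomogeneous, with $t\le n$ and $s_1$ fixed. Let $v_u(i)$ be the mean of $v(s_t)$ when the chain is started from $i$ at time $u$. We claim that
$$\sum_{u<t}\mathbf E|v_{u+1}(s_{u+1})-v_u(s_u)|\le2I^*.\tag{8}$$

For every time $u$ and state $i$, draw two independent successors $j,j'$. Label the one with larger $v_{u+1}$ by $+1$, and the other by $-1$. This defines a random branching program which, on uniform input, has the law of the chain. Given $s_u=i$, the contribution of time $u$ to its expected $I$ is
$$\tfrac12\mathbf E|v_{u+1}(j)-v_{u+1}(j')|\ge\tfrac12\mathbf E|v_{u+1}(j)-v_u(i)|.$$
So (8) follows from Lemma 7.

Now take two machines with the same initial state and outputs, whose corresponding transition probabilities have ratios in $[e^{-\delta},e^\delta]$, where $\delta\le1$. Put $M^\theta=(1-\theta)M+\theta M'$. Then $|M'-M|\le2\delta M^\theta$ entrywise. Since the rows of $M'-M$ sum to zero,
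$$\frac{d}{d\theta}f^\theta_t=\sum_{u<t}\sum_{i,j}\mathbf P_\theta\{s_u=i\}\,(M'_{y_u}-M_{y_u})(i,j)\,\big(v^\theta_{u+1}(j)-v^\theta_u(i)\big).$$
By (8), $\rho(f,f')\le4\delta I^*$.

Mixing every row with the uniform distribution, with weight $n^{-2}$, changes each prediction by at most $2/n$. At a cost of $1$ in regret, we may therefore assume that all transition probabilities are at least $1/(n^2S)$. Group these machines by their outputs and by the integers $\lfloor\delta^{-1}\ln M_a(i,j)\rfloor$, where $\delta=u/(4I^*)$. This gives
$$N_\infty(u)\le2^S\big(2+4I^*u^{-1}\ln(n^2S)\big)^{2S^2}.$$
Both $\ln I^*$ and $\ln\ln(n^2S)$ are $O(B(n,S))$, so (3) gives the bound. □

For the lower bound we find each transition probability by binary search. The comparisons are amplified by waiting for long runs, an idea going back to finite-memory testing [10]. The amplification is recursive, as in [3, 17]. It is essential that the numbers of states in the amplifier and in the table add rather than multiply.

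**Proof of the lower bound in Theorem 6.** Let $w\ge1$ and $\ell\ge6$ be integers, and put $b=\lfloor w\log_2(\ell/3)\rfloor$. For $i\in\{0,1\}^r$ and $j\in\{0,1\}^{r-1}$, let $\theta_{ij}$ be one of the $2^b$ odd multiples of $2^{-b}$ in $(-1,1)$. In the table, set
$$M(i,(1,j))=2^{-r}(1+\theta_{ij}),\qquad M(i,(0,j))=2^{-r}(1-\theta_{ij}).$$

For each level $\nu=0,\dots,w$, add five states $x_\nu,p_\nu^\pm,o_\nu^\pm$. Call these states and $\circ$ *registers*, and number them. Add four letters: a cyclic shift of the registers, the exchange of the first two, a transition from the first to the second, and the same transition made with probability $1/2$.

By conjugating the last two letters with permutations, we can *move* any register to any other, surely or with probability $1/2$, while fixing all other states. Each move uses a number of letters polynomial in $w$. The device starts at $x_w$. It outputs $\pm1$ at $o_w^\pm$ and $0$ elsewhere.

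Fix $i,j$ and an even multiple $\tau\in(-1,1)$ of $2^{-b}$. We construct words $C_\nu$ that fix all registers of higher levels and lead from $x_\nu$ to $o_\nu^\sigma$ for a random sign $\sigma$. Let $\beta_\nu$ be the mean of this sign.

The word $C_0$ has four steps.

1. Repeat the following $2^{r-1}$ times. Move $x_0$ to $\circ$, apply the probe $(i,j)$, and move $\circ$ to $x_0$. Apply $\mathsf O$ and move $\circ$ to $p_0^+$. Apply $\mathsf{XO}$ and move $\circ$ to $p_0^-$.
2. Split $x_0$ equally between $o_0^+$ and $o_0^-$.
3. Split each $p_0^\sigma$ equally between $o_0^\sigma$ and $x_0$.
4. Send $x_0$ to $o_0^+$ with probability $(1-\tau)/2$, and otherwise to $o_0^-$. The binary expansion of this probability achieves this in $b+1$ moves.

Step 1 leaves $x_0$ with probability $\kappa\ge1/2$. Given that it does, its sign has mean $\theta_{ij}$. Hence
$$\beta_0=\kappa(\theta_{ij}-\tau)/2,\qquad|\beta_0|\ge2^{-b-2}.$$

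For $\nu\ge1$, the word $C_\nu$ makes $2^\ell$ trials. A trial first splits $x_\nu$ equally between $p_\nu^\pm$. Then, for each sign $\sigma$ in turn, it repeats $\ell$ times the instructions
$$p_\nu^\sigma\to x_{\nu-1},\qquad C_{\nu-1},\qquad o_{\nu-1}^\sigma\to p_\nu^\sigma,\qquad o_{\nu-1}^{-\sigma}\to x_\nu,$$
and afterwards moves $p_\nu^\sigma$ to $o_\nu^\sigma$. After the last trial, $x_\nu$ is split equally between $o_\nu^\pm$.

A trial started at $x_\nu$ ends at $o_\nu^\sigma$ with probability $\frac12((1+\sigma\beta_{\nu-1})/2)^\ell$. These two probabilities have sum at least $2^{-\ell}$, and otherwise the trial returns to $x_\nu$. Therefore
$$\beta_\nu=\kappa_\nu\tanh(\ell\operatorname{artanh}\beta_{\nu-1})\quad\text{for some }\kappa_\nu\ge1/2.$$
The sign is preserved, and $|\beta_\nu|\ge\frac13\min\{\ell|\beta_{\nu-1}|,1\}$. By the choice of $b$, the response $\beta_w$ has the sign of $\theta_{ij}-\tau$ and magnitude at least $1/4$.

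After each query, move $o_w^\pm$ back to $x_w$. Binary search on every $\theta_{ij}$ gives a scheme of depth $K=2^{2r-1}b$ for which every sequence of answers is stored. Each level makes $2\ell2^\ell$ calls to the preceding one, with boundedly many moves per call. Since $4\ell2^\ell\le4^\ell$, the cost is at most $S^34^{\ell w}$ times a fixed polynomial in $r,w,b$.

Finally, choose
$$\Lambda=\frac\varepsilon{20}\log_2n,\qquad w=\lfloor\min\{S/100,\Lambda/6\}\rfloor,\qquad\ell=\lfloor\Lambda/w\rfloor.$$
For large $S$ there are $2^r+5w+6\le S/10$ states. We have $S^3\le n^{1-\varepsilon/4}$, $4^{\ell w}\le n^{\varepsilon/10}$ and $r,w,b=O(\ln n)$, so $100(T+K)\le n$.

If $w=\lfloor\Lambda/6\rfloor$, then $b\ge c\varepsilon\ln n$. Otherwise $w=\lfloor S/100\rfloor$ and $\ell\ge\max\{6,c\varepsilon S^{-1}\ln n\}$. In both cases $b/B(n,S)$ is bounded below in terms of $\varepsilon$ alone. Lemma 2 finishes the proof. □

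## 6 Hidden Markov experts

A probabilistic machine must wait for an unlikely event to occur, whereas a hidden Markov expert simply conditions on it. This makes about $S^2\ln n$ digits of each log-parameter accessible. The phenomenon is related to the quadratic dependence on dimension in the online learning of threshold functions on a grid (Maass and Turán [13]).

**Theorem 8** *For all $n,S\ge2$, $V_n(\mathcal H_S)\le CS^2\sqrt{n\ln n}$. Moreover, $V_n(\mathcal H_S)\asymp n$ for $n\le S^{4-\varepsilon}$, and $V_n(\mathcal H_S)\asymp S^2\sqrt{n\ln n}$ for $n\ge S^{4+\varepsilon}$.*

**Proof.** *Upper bound.* Let $\theta$ list the $d=2S^2+S$ entries of $\pi,A_+,A_-$. Fix their pattern of zeros, in one of at most $2^d$ ways, and let $\ln\theta$ denote the vector of logarithms of the nonzero entries.

A prediction after $y^{t-1}$ is a weighted average of $y_t$ over at most $2S^{n+1}$ pairs $\omega$, each consisting of a next bit and a hidden path. The weight $w_\theta(\omega)$ is a monomial of degree at most $n+1$. The pattern of zeros determines which weights vanish.

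Put $L=\lceil\ln(2nS^{n+1})\rceil$. Group the parameters according to the signs of all the affine functions
$$\langle z,\ln\theta\rangle-k/n,\qquad z\text{ integral},\ \ \|z\|_\infty\le n+1,\quad k\in\mathbb Z,\ \ |k|\le Ln.$$
There are $H\le(2n+3)^d(2Ln+1)$ such functions. An arrangement of $H$ hyperplanes in dimension at most $d$ has at most $(2H+1)^d$ faces. Thus the logarithm of the number of groups is $O(S^4\ln n)$.

Let $\theta,\theta'$ belong to one group, and fix a history of positive probability. Choose $\omega_0$ of largest weight under $\theta$, and divide each family of weights by its value at $\omega_0$. For each $\omega$, either both relative weights are at most $e^{-L}$, or their logarithms differ by at most $1/n$. Terms of the first kind have total relative weight at most $1/n$. The two predictions therefore differ by $O(1/n)$. Apply (1) to one representative of each group.

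*The device.* Modify the table as follows. The letter $\mathsf O$ now deletes the weight of words with first bit $1$. The letter $\mathsf E$ deletes all weight on words, keeps the weight of $\circ$, and copies it to $0^r$. Besides $\mathsf J$, there is a second jump letter $\mathsf J'$, and both have arbitrary nonnegative entries.

The device starts at $\circ$, whose weight is always $1$. Its output is $-1$ at $\circ$ and $+1$ on words.

Suppose that exactly one word has positive weight, and that the scheme knows which. Using $O(r)$ letters, it can rewrite this word as $i$, apply either jump, and delete all words not ending in a given $j$. Call this a *lookup* of $(i,j)$.

For each $i,z\in\{0,1\}^r$, let $a_{iz}$ be a $b$-bit integer plus $1/2$, and give the transition $i\to z$ under $\mathsf J$ the weight $\lambda^{a_{iz}}$. The bits of these integers form the vector $e$ to be stored. After $\mathsf E$ and a lookup with $\mathsf J$, one word has weight $\lambda^a$, where $a$ is the number we wish to read. The letter $\mathsf J'$ serves as a ruler against which $a$ is measured.

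In every query below, the words have total weight at least $\lambda^{1/2}$ if the bit being read is $1$, and at most $2^r\lambda^{-1/2}$ if it is $0$. A sufficiently large $\lambda$ therefore gives the error required in Lemma 2.

*Short sequences.* Let $1\le h\le r$ and $N=2^{2r-h}$, and take $b=hN$. Number the pairs $(i,j)\in\{0,1\}^r\times\{0,1\}^{r-h}$ by $k=0,\dots,N-1$. For the pair numbered $k$, give $i\to(u,j)$ the weight $\lambda^{-u2^{hk}}$ under $\mathsf J'$, where $u\in\{0,1\}^h$ is read as an integer. Add a letter that multiplies the weight of words with first bit $0$ by $\lambda^{-2^b}$, and a letter that reverses this. We say that these letters *hide* and *restore* those words.

Read $a$ in base $2^h$, beginning with its most significant digit. Before digit $k$, one word has weight $\lambda^{a-x}$, where $x$ is the contribution of the digits already read. A lookup of pair $k$ produces $2^h$ words, with weights $\lambda^{a-x-u2^{hk}}$.

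We determine the bits of the digit in order, keeping the current bit in front. Hide the words in which this bit is $0$. Their exponents become at most $-1/2$. Among the other surviving words, the heaviest has all later bits of $u$ equal to $0$. Its exponent is at least $1/2$ if the current bit of $a$ is $1$, and at most $-1/2$ otherwise. This is the required query.

Now restore the hidden words, delete those with the wrong bit, and rotate. After $h$ queries one word remains, with the weight needed for the next digit.

Any $K\le4^rb=h2^{4r-h}$ bits can thus be read at cost $O(r(K/h+1))$, the remaining bits being fixed at $0$. For large $S$ and $n\ge S$, take the largest such $K$ not exceeding $cnh/r$. Lemma 2 gives
$$V_n(\mathcal H_S)\ge c\min\big\{n\sqrt{h/r},\ S^22^{-h/2}\sqrt n\big\}.\tag{9}$$
With $h=\lceil\varepsilon r/2\rceil$, this is at least $c\sqrt\varepsilon\,n$ for $n\le S^{4-\varepsilon}$. If $n<S$, replace $S$ by $n$ when $n$ is large, and use $V_n\ge1/2$ otherwise.

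*Long sequences.* Put $N=2^{2r-1}$, $\ell=\lfloor(\varepsilon/10)\log_2n\rfloor$, $q=2^\ell$ and $b=\ell N$. Number the pairs as above, with $h=1$. For pair $k$, give $i\to(0,j)$ and $i\to(1,j)$ the weights $\lambda^{q^k}$ and $\lambda^{-q^k}$ under $\mathsf J'$.

Perform binary search for $a$, keeping a single word of weight $\lambda^{a-x}$, where $x$ is the current threshold. Each step changes $x$ by $\pm2^s$ for some $s<b$. Since
$$2^s=2^{\,s\bmod\ell}\,q^{\lfloor s/\ell\rfloor},$$
this takes fewer than $q$ lookups, each specifying the whole target word.

The scheme has depth $K=4^rb\ge c\varepsilon S^4\ln n$ and cost $O(Kqr)$. As $S^4\le n^{1-\varepsilon/5}$ and $q\le n^{\varepsilon/10}$, Lemma 2 applies for large $S$ and gives the last claim. □

## 7 Conclusion and remarks

In all three classes, the regret has order $\sqrt{nK}$, where $K$ is the number of bits that can be read out of an expert in $n$ steps. For deterministic machines, $K$ soon reaches the description length. For probabilistic machines it is limited first by the time spent waiting for rare transitions, and then by the precision that finite memory can resolve. For hidden Markov experts it grows to about the square of the number of parameters.

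We have not determined the exact logarithmic factors near the transitions $n=S$ and $n=S^3$ for $\mathcal P_S$, or $n=S^4$ for $\mathcal H_S$. However, for all large $S$ and all $n\ge2$, the two regrets are within a factor $C\sqrt{\ln n}$ of
$$\min\{n,\ n^{3/4}S^{1/4},\ S\sqrt n\}\qquad\text{and}\qquad\min\{n,\ S^2\sqrt n\},$$
respectively. The upper bounds are in Theorems 5, 6 and 8. The lower bounds follow from Theorem 4, from Lemmas 2 and 3 with the largest admissible $D$, and from (9) with $h=1$.

The predictors behind our upper bounds are not computationally efficient. Also, Theorem 4 shows that fair coin tossing is asymptotically a worst case for deterministic machines. We do not know the order of the coin-tossing bound (2) for the other two classes.

## References

[1] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proceedings of the 22nd Conference on Learning Theory*, 2009.

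[2] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

[3] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*, 2010.

[4] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27:1865–1895, 1999.

[5] S. Cifuentes, S. Figueira, A. Bendersky, and M. Moron. Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences. arXiv:2612.03834, 2026.

[6] T.M. Cover. Behavior of sequential predictors of binary sequences. In *Proceedings of the 4th Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, pages 263–272, 1965.

[7] N. Drenska and J. Calder. Online prediction with history-dependent experts: the general case. arXiv:2008.00052, 2020.

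[8] M. Feder, N. Merhav, and M. Gutman. Universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 38:1258–1270, 1992.

[9] W. Han, A. Rakhlin, and K. Sridharan. Competing with strategies. In *Proceedings of the 26th Conference on Learning Theory*, 2013.

[10] M.E. Hellman and T.M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41:765–782, 1970.

[11] Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with $k$ letters and $n$ states. *Discrete Applied Mathematics*, 74, 1997.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press, 1994.

[14] N. Merhav and M. Feder. Universal prediction. *IEEE Transactions on Information Theory*, 44:2124–2147, 1998.

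[15] J.G. Propp and D.B. Wilson. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms*, 27:170–217, 1998.

[16] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16:155–186, 2015.

[17] J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *Proceedings of the 28th IEEE Conference on Computational Complexity*, 2013.
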